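\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\qed}{\hspace*{\fill}$\square$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{{\bf s}}
\newcommand{\bz}{{\bf z}}
\newcommand{\sh}{{\rm sh}}
\newcommand{\kr}{{\rm ker}}
\newcommand{\leak}{{\rm leak}}

\begin{document}

\title{Observation-blind Play in Large Markovian Games\\ and the Geometry of the State Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A player in a large Markovian game is expected to lose little by ignoring the other players' states. We determine the state spaces on which this loss vanishes at a game-independent rate. Our games have a fixed finite horizon, a fixed finite action set, i.i.d.\ initial states, and payoffs and shock-driven transitions with a fixed Lipschitz constant. The observation-blind profile may depend on the number of players, and a deviator sees every player's state. For states in the unit ball of a separable Banach space, a game-independent rate exists if and only if the space has nontrivial Rademacher type. The rate is polynomial in $\ell_p$ for $1<p<\infty$. In $\ell_1$, a single two-period game can make the regret of all blind profiles vanish arbitrarily slowly. For any bounded complete separable metric space, we give a necessary and sufficient condition in terms of Hamming cubes. We also construct a state space that has a game-independent rate for Lipschitz shock-driven transitions but not for Lipschitz transition kernels.
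\end{abstract}

\newpage

\section{Introduction}\label{introduction}

When many players compete over several periods, keeping track of everyone's state is costly. Yang \cite{Y} showed that a probabilistically continuous equilibrium of the nonatomic game (NG), in which each player consults only his own state and a private random shock, is an approximate equilibrium of every large enough finite game. Three features distinguish that result. The state space is an arbitrary complete separable metric space. Transitions are written as functions of independent shocks, which is argued, on the strength of Aumann \cite{A64}, to cost little generality. And the observation-blind plans are offered for use however much the players can actually see.

How large is large enough is left to depend on the game. We ask whether this dependence can be removed. Fix a bounded state space, a finite horizon, a finite action set, and a Lipschitz constant. Is there a population size beyond which every such game, started from i.i.d.\ states, has a blind profile that no fully informed player can beat by more than $\epsilon$?

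The usual route to such a bound goes through the distance between the empirical state distribution and its limit. That distance has no uniform rate unless the state space is totally bounded. We show that NG equilibria themselves fail to be uniformly good on every space that is not totally bounded. Other blind plans can do much better, however, and the true boundary lies among the infinite-dimensional spaces.

Theorem~\ref{criterion} locates this boundary for all bounded complete separable metric spaces, through a condition on Hamming cubes that does not mention games. Theorem~\ref{banach} evaluates the condition for the unit ball of a separable Banach space: the answer to our question is yes exactly when the space has nontrivial Rademacher type. In Hilbert space, blind play therefore has a polynomial, dimension-free error bound. In $\ell_1$ there is no bound at all, even with two periods and two actions. Theorem~\ref{separation} concerns the shock-driven formulation. On one state space, the answer is yes when the Lipschitz condition is put on the transition function, and no when it is put only on the law of the next state.

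The lower bounds rest on one mechanism. A player's state records the fluctuation of the crowd, multiplied by a sign that he does not see. The state alone says nothing about the sign, but comparing it with the crowd reveals the sign. The geometry of the state space decides how much a Lipschitz payoff can make this comparison worth. Our upper bounds show that, in any number of periods, nothing else prevents a uniform rate.

Section~\ref{literature} reviews earlier work and Section~\ref{setup} sets up the model. Sections~\ref{games} and~\ref{finites} treat the NG and the finite games. The main results are stated in Sections~\ref{results} and~\ref{kernels}, and discussed in Sections~\ref{discussion} and~\ref{conclusion}. Their proofs are in the appendices.

\section{Literature Survey}\label{literature}

For one-period games, Kalai \cite{K04} showed that equilibria of large semi-anonymous games survive the revelation of the others' types and actions. Deb and Kalai \cite{DK15} allowed infinite type and action spaces. The obstruction found here has no one-period counterpart, because a player's state must first be shaped by the crowd.

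For multi-period games, Yang \cite{Y15,Y} and Saldi, Ba\c{s}ar, and Raginsky \cite{SBR18} proved asymptotic results without rates. With finitely many states and a fixed horizon, Yardim, Goldman, and He \cite{YGH24} obtained the rate $n^{-1/2}$ for $n$ players. They also gave lower bounds, which concern the NG equilibrium and its deterioration as the horizon grows. In continuous time, Carmona and Delarue \cite{CD13} obtained the rate $n^{-1/(d+4)}$ in dimension $d$, and Liu and Firoozi \cite{LF24} treated linear-quadratic games in Hilbert space. Djete and Touzi \cite{DT26} made the approximation uniform over the players of a given game. We know of no earlier characterization of the state spaces on which it is uniform over games.

The link between the geometry of a Banach space and its law of large numbers goes back to Beck \cite{B62} and Hoffmann-J{\o}rgensen and Pisier \cite{HP76}. We need the nonlinear theory as well: the theorem of Ivanisvili, van Handel, and Volberg \cite{IHV20} on Enflo type, and that of Naor, Peres, Schramm, and Sheffield \cite{NPSS06} on Ball's notion of Markov type. Three further ideas are borrowed. Logit responses come from McKelvey and Palfrey \cite{MP95}; see Cui and Koeppl \cite{CK21} for their use in mean field games. Lifting a reversible chain through optimal couplings appears in Andoni, Naor, and Neiman \cite{ANN18}. That graphs of large girth obstruct Markov type is due to Linial, Magen, and Naor \cite{LMN02}.

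\section{Model Primitives}\label{setup}

The state space $S$ is a complete separable metric space of diameter at most 2. The action set $X$ is finite, with distinct actions at distance 1. We give $Z=S\times X$ the sum metric, and write $d$ for the metrics of $S$ and $Z$. The set ${\cal P}(A)$ of distributions on a metric space $A$ carries the 1-Wasserstein distance $W$.

A game $\Gamma$ has periods $t=1,...,\bar t$ and an initial distribution $\sigma_1\in{\cal P}(S)$. Suppose a player's state-action pair is $z=(s,x)$, and the other players' pairs have distribution $\mu\in{\cal P}(Z)$. He then earns $\psi_t(z,\mu)$ and moves to the state $\theta_t(z,\mu,i)$. The post-action shock $i$ has law $\iota$ on a complete separable metric space $I$, and $\theta_t$ is jointly measurable. Let $\Theta_t(z,\mu)\in{\cal P}(S)$ be the law of $\theta_t(z,\mu,\cdot)$. For randomization, the player receives in each period a pre-action shock $g$, uniform on $[0,1]$.

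Given $L\geq 1$, consider the following conditions, each required for all $t,z,z',\mu,\mu'$:
\begin{align}
|\psi_t(z,\mu)-\psi_t(z',\mu')|&\leq L\,[d(z,z')+W(\mu,\mu')],\tag{F}\\
\int_I d(\theta_t(z,\mu,i),\theta_t(z',\mu',i))\,\iota(di)&\leq L\,[d(z,z')+W(\mu,\mu')],\tag{S}\\
W(\Theta_t(z,\mu),\Theta_t(z',\mu'))&\leq L\,[d(z,z')+W(\mu,\mu')].\tag{K}
\end{align}
The {\em shock class} ${\cal G}^{\sh}(\bar t,X,L)$ consists of the games on $S$ that satisfy (F) and (S). These conditions imply assumptions (S1), (S2), (F1), and (F2) of \cite{Y}, by Markov's inequality and because $W$ is at most four times the Prohorov distance on ${\cal P}(Z)$. The {\em kernel class} ${\cal G}^{\kr}(\bar t,X,L)$ consists of the games that satisfy (F) and (K). It contains the shock class. The symbol $*$ will stand for either $\sh$ or $\kr$.

\section{The Nonatomic Game}\label{games}

In the NG, $\mu$ is the deterministic state-action distribution generated by $\sigma_1$ and a common plan $x_t(s,g)$. A one-period example shows why our question must be asked about more than NG equilibria.

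Suppose $S$ is not totally bounded, so that it has infinitely many points at mutual distances at least some $\rho>0$. Given $n$, let $\sigma_1$ be uniform on $2n$ of them. Take $\bar t=1$, $X=\{0,1\}$, and
\[ \psi_1(s,x,\mu)=x\cdot[W(\mu|_S,\sigma_1)-\rho/4], \]
where $\mu|_S$ is the state marginal. Condition (F) holds with $L=2$, and every NG equilibrium plays $0$ almost surely. But $n-1$ opponents sampled from $\sigma_1$ leave at least half of the points empty, so that $W(\mu|_S,\sigma_1)\geq\rho/2$. Switching to action $1$ gains at least $\rho/4$, however large $n$ is. We therefore allow the blind profile to depend on $n$.

\section{Finite-player Games}\label{finites}

With $n\geq 2$ players, initial states are sampled independently from $\sigma_1$, and all shocks are independent of them and of one another. In period $t$ the state vector is $\bs_t\in S^n$ and the state-action vector is $\bz_t\in Z^n$. Player $m$ faces the empirical distribution $\mu=\varepsilon(\bz_{t,-m})$ of the other $n-1$ pairs, and maximizes his expected total payoff.

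A strategy is {\em blind} when each action is a measurable function of the player's own states and pre-action shocks so far. It is {\em informed} when it may also depend on all players' past and present states and past actions. Post-action shocks are not observed. The {\em regret} of a profile of blind strategies is the most that any one player can gain by switching to an informed strategy. Let $r_n(\Gamma)$ be the infimum of the regret over all blind profiles, symmetric or not, and put
\[ R^*_n(\bar t,X,L)=\sup\{r_n(\Gamma)\mid \Gamma\in{\cal G}^*(\bar t,X,L)\}. \]
We say that {\em blind play is uniform} on $S$ for the class $*$ when $R^*_n(\bar t,X,L)\to 0$ for every $\bar t$, $X$, and $L$.

The equilibrium notion of \cite{Y} tests only one-period blind deviations. We admit informed ones because our subject is the value of observation.

\section{Main Results}\label{results}

We first reduce the question to one about Hamming cubes, and then answer it for Banach spaces.

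\subsection{A Geometric Criterion}\label{geometric}

Let ${\cal C}_k=\{-1,1\}^k$, and let $d_H(b,b')$ be the fraction of coordinates in which $b$ and $b'$ differ. Let $\lambda\geq 1$. A map $K:{\cal C}_k\to{\cal P}(S)$ is {\em $(\kr,\lambda)$-admissible} when $W(K(b),K(b'))\leq\lambda\, d_H(b,b')$ for all $b,b'$. It is {\em $(\sh,\lambda)$-admissible} when there are random points $Y(b)$ with laws $K(b)$, all on one probability space, such that $\E\, d(Y(b),Y(b'))\leq\lambda\, d_H(b,b')$ for all $b,b'$. Define
\begin{equation}\label{leak}
\leak(K)=\sup_f\;2^{-k}\sum_{b\in{\cal C}_k}\int_S[f(s,b)-f(s,-b)]\,K(b)(ds),
\end{equation}
where $f$ ranges over the real functions on $S\times{\cal C}_k$ that are 1-Lipschitz for $d+d_H$. Let $\kappa^*_k(\lambda)$ be the supremum of $\leak(K)$ over $(*,\lambda)$-admissible $K$.

One may think of $b$ as holding one bit for each opponent, and of $K(b)$ as the law of the player's own state. The leak measures how well a Lipschitz test, given that state, tells the true crowd from its opposite. A small leak suffices for a good blind plan.

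\begin{proposition}\label{upper}
There is a constant $C$, depending only on $\bar t$, $|X|$, and $L$, with the following property. Let $h\in(0,1]$, $a=2^{\bar t+1}$, and $\Lambda=Ch^{-a}$. For every $\Gamma\in{\cal G}^*(\bar t,X,L)$ and $n\geq 2$, there is a plan $(x_t(s,g))_{t=1,...,\bar t}$ whose use by all players has regret at most
\[ Ch+\Lambda\cdot\left[\kappa^*_{n-1}(\Lambda)+n^{-1/2}\right]. \]
\end{proposition}

The plan we construct is probabilistically continuous in the sense of \cite{Y}. Conversely, a persistent leak can be turned into a game.

\begin{proposition}\label{lower}
If $\limsup_k\kappa^*_k(\lambda)>0$ for some $\lambda$, then $\limsup_n R^*_n(2,\{-1,1\},L)>0$ for some $L$.
\end{proposition}

Letting $n\to\infty$ and then $h\to 0$ in Proposition~\ref{upper}, and combining with Proposition~\ref{lower}, we obtain our first main result.

\begin{theorem}\label{criterion}
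For either class $*$, blind play is uniform on $S$ if and only if $\kappa^*_k(\lambda)\to 0$ as $k\to\infty$ for every $\lambda\geq 1$. When uniformity fails, it fails for games with two periods and two actions.
\end{theorem}

\subsection{Banach Spaces}\label{spaces}

In a Banach space, the value of observation can be as large as the error in the law of large numbers.

\begin{proposition}\label{example}
Let $S$ be the closed unit ball of a separable Banach space $E\neq\{0\}$. Let $\zeta_1,\zeta_2,...$ be i.i.d.\ symmetric random points of $S$. There is a game $\Gamma\in{\cal G}^{\sh}(2,\{-1,1\},7)$ such that
\[ r_n(\Gamma)\geq\frac{1}{8}\,\E\left\|\frac{\zeta_1+\cdots+\zeta_{n-1}}{n-1}\right\|,\hspace*{.5in}\forall n\geq 2. \]
\end{proposition}

For the other direction we recall three notions, each for $p\in(1,2]$ and a constant $A$. Here $b$ is uniform on ${\cal C}_k$, and $b^{(j)}$ is $b$ with coordinate $j$ flipped.
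\begin{itemize}
\item A Banach space has {\em (Rademacher) type $p$} when $\E\|\sum_j b_ju_j\|^p\leq A^p\sum_j\|u_j\|^p$ for all finite families $u_1,...,u_k$. Its type is {\em nontrivial} when this holds for some $p>1$.
\item A metric space has {\em Enflo type $p$} when, for every $k$, every map $y$ from ${\cal C}_k$ into it satisfies $\E\,d(y(b),y(-b))^p\leq A^p\sum_j\E\,d(y(b),y(b^{(j)}))^p$.
\item A metric space has {\em Markov type $p$} when $\E\,d(y(\xi_0),y(\xi_u))^p\leq A^pu\,\E\,d(y(\xi_0),y(\xi_1))^p$ for every stationary reversible finite-state Markov chain $(\xi_u)$, every map $y$ from its states into the space, and every $u\geq 1$.
\end{itemize}
We use the following known facts.
\begin{itemize}
\item[(a)] A Banach space of type $p$ has Enflo type $p$ (\cite{IHV20}, Theorem 1.1).
\item[(b)] If a Banach space has trivial type, then for every $N$ its unit ball contains $u_1,...,u_N$ with $\|\sum_j c_ju_j\|\geq\frac12\sum_j|c_j|$ for all real $c_j$ (Pisier \cite{P73}).
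\item[(c)] A Banach space whose modulus of smoothness has power type $p$ has Markov type $p$ (\cite{NPSS06}, Theorem 2.3). This covers $\ell_p$ for $1<p\leq 2$. After a renorming, it covers every superreflexive space for some $p>1$ (Pisier \cite{P75}).
\end{itemize}

Condition (S) controls a transition only on average over shocks. One opponent can thus cause a rare but large jump, and Enflo's inequality cannot be applied directly. We apply it inside small balls instead. Say that $S$ has {\em local type $p$} when there are $A$ and $r_0\in(0,1]$ with the following property. For every $o\in S$ and $r\in(0,r_0]$, some map $\phi$ from $S$ into a metric space of Enflo type $p$ with constant $A$ is isometric on the closed ball $B(o,r)$ and satisfies
\begin{equation}\label{fold}
d(\phi(s),\phi(s'))\leq 2\min\{d(s,s'),r\},\hspace*{.5in}\forall s,s'\in S.
\end{equation}

\begin{proposition}\label{local}
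If $S$ has local type $p$, then $\kappa^{\sh}_k(\lambda)\leq C\lambda\,(\ln k)^{-1/3}$ for all $k\geq 2$ and $\lambda\geq 1$, where $C$ depends only on $p$, $A$, and $r_0$.
\end{proposition}

\begin{proposition}\label{markov}
If $S$ has Markov type $p$, then $\kappa^{\kr}_k(\lambda)\leq C\lambda\,k^{-(p-1)/(2p-1)}\ln k$ for all $k\geq 2$ and $\lambda\geq 1$, where $C$ depends only on $p$ and $A$.
\end{proposition}

These estimates lead to the characterization.

\begin{theorem}\label{banach}
Let $S$ be the closed unit ball of a separable Banach space $E$. Blind play is uniform on $S$ for the shock class if and only if $E$ has nontrivial type. More precisely, fix $\bar t\geq 2$, $|X|\geq 2$, and $L\geq 7$. The following hold with $c>0$ depending only on $\bar t$, and $C$ independent of $n$.
\begin{itemize}
\item[(i)] If $E$ has trivial type, then $R^{\sh}_n\geq 1/64$ for all $n$. Moreover, for every sequence $a_n\to 0$ there is one game $\Gamma\in{\cal G}^{\sh}$ with $r_n(\Gamma)\geq a_n$ for all large $n$.
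\item[(ii)] If $E$ has nontrivial type, then $R^{\sh}_n\leq C(\ln n)^{-c}$.
\item[(iii)] If $E$ has Markov type $p\in(1,2]$, as every superreflexive space does for some $p$, then $R^{\kr}_n\leq Cn^{-c(1-1/p)}$. For $E=\ell_p$ with $1<p\leq 2$,
\[ \tfrac18\, n^{-(1-1/p)}\leq R^{\sh}_n\leq R^{\kr}_n\leq Cn^{-c(1-1/p)}. \]
\end{itemize}
\end{theorem}

Part (i) applies to all blind profiles, including asymmetric and history-dependent ones. Parts (ii) and (iii) allow any Lipschitz dependence on the joint state-action distribution. In infinite dimensions they hold even though, by Section~\ref{games}, NG equilibria have no uniform guarantee. For a fixed horizon, the best exponent in $\ell_p$ is of order $p-1$ as $p$ decreases to 1.

\section{Shocks versus Kernels}\label{kernels}

Every transition kernel can be generated by a measurable function of a shock, and regret depends only on the kernel. One might therefore expect the two classes to have the same good state spaces. They do not.

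\begin{theorem}\label{separation}
There is a complete separable metric space of diameter 1 on which blind play is uniform for the shock class but not for the kernel class.
\end{theorem}

The space is made of finite graphs that cover the Hamming cubes and have no short cycles. A kernel can spread the state evenly over the vertices above $b$, and so record $b$ completely. A shock-driven transition must select one point for each value of the shock. Because the graphs are locally trees, no such selection can both record $b$ and be Lipschitz with a constant independent of the cube's dimension.

\section{Discussion}\label{discussion}

The theorems of \cite{Y} concern one game at a time, and our results do not contradict them. They show how far those theorems can be made uniform when deviators are informed. Two choices that matter little for a single game, the state space and the shock-driven formulation, each decide whether a uniform statement is true.

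The lower bounds of \cite{YGH24} come from dynamics that magnify sampling noise over many periods. Ours need two periods and no magnification, and they apply to every blind profile. Two periods is the minimum. When $\bar t=1$, the map $K$ that arises in the proof of Proposition~\ref{upper} is constant and has no leak, so $R^*_n\to 0$ on every $S$.

The Lipschitz conditions cannot be relaxed to uniform continuity. The Mazur map is a uniform homeomorphism between the unit balls of $\ell_1$ and $\ell_2$. It carries the slow games of Theorem~\ref{banach}(i) to games on Hilbert space that still meet the assumptions of \cite{Y}.

Uniformity extends to infinite-horizon games with payoffs $\alpha^{t-1}\psi$, for a fixed $\alpha<1$, provided plans may depend on time. Indeed, (F) bounds the oscillation of $\psi$ by $6L$, so ignoring the periods after $\bar t$ adds at most $6L\alpha^{\bar t}/(1-\alpha)$ to the regret.

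\section{Concluding Remarks}\label{conclusion}

For finite-horizon Lipschitz games with finitely many actions, we have characterized the bounded state spaces on which the value of observing other players vanishes uniformly. We have not optimized the exponent $c$, and do not know whether the logarithmic rate in Theorem~\ref{banach}(ii) can always be made polynomial. For the kernel class, we have not evaluated the criterion on Banach spaces that have nontrivial type without being superreflexive. According to a recent preprint \cite{O26}, such spaces have no Markov type $p>1$, so Proposition~\ref{markov} would not reach them.

\newpage

\noindent{\bf\Large Appendices}\appendix
\numberwithin{equation}{section}

\section{Technical Developments in Section~\ref{geometric}}

Fix a game in ${\cal G}^*(\bar t,X,L)$. On $Z^n$, and likewise on $S^n$, define
\[ \bar d(\bz,\bz')=\frac1n\sum_{m=1}^n d(z_m,z'_m),\hspace*{.4in}D(\bz,\bz')=d(z_1,z'_1)+\bar d(\bz,\bz'). \]
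Note that $W(\varepsilon(\bz_{-m}),\varepsilon(\bz'_{-m}))\leq 2\bar d(\bz,\bz')$ for every $m$.

Given numbers $\beta_t\geq 0$, call a family of maps $\pi_t:S\to{\cal P}(X)$ {\em regular} when $\|\pi_t(s)-\pi_t(s')\|_1\leq\beta_t\,d(s,s')$ for all $t,s,s'$. To turn it into a plan, cut $[0,1]$ into consecutive intervals of lengths $\pi_t(s)(x)$, in a fixed order of $X$. Let $x_t(s,g)$ be the label of the interval containing $g$. When $s$ is changed to $s'$, each endpoint moves by at most $\beta_t\,d(s,s')$. So the action changes with probability at most $|X|\beta_t\,d(s,s')$.

When all players use this plan, a period consists of an action step $\bs\to\bz$ and a transition step $\bz\to\bs^+$. Two copies of a step can be coupled so that, for every $m$,
\begin{equation}\label{steps}
\E\,d(z_m,z'_m)\leq(1+|X|\beta_t)\,d(s_m,s'_m),\hspace*{.25in}\E\,d(s^+_m,s'^+_m)\leq L\,d(z_m,z'_m)+2L\,\bar d(\bz,\bz').
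\end{equation}
For the action step, use common pre-action shocks. For the transition step, use common post-action shocks under (S), and independent optimal couplings under (K). Thus each of $\bar d$ and $D$ grows in expectation by a factor of at most $1+|X|\beta_t$ in an action step, and at most $5L$ in a transition step. Put
\[ M=\prod_{t=1}^{\bar t}5L\,(1+|X|\beta_t). \]
By Kantorovich duality, the law reached after any succession of steps is an $M$-Lipschitz function of the starting point, for either metric and its Wasserstein distance. In the shock class, common shocks achieve this bound for all starting points at once.

The next lemma says that a player's own state is nearly all he needs in order to predict a Lipschitz function of the state vector.

\begin{lemma}\label{decouple}
Let all players use one regular plan. Let $F:S^n\to\mathbb{R}$ be 1-Lipschitz for $D$, fix $t\leq\bar t$, and put $\bar F(s)=\E F(s,\bs_{t,-1})$. Then
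\[ \E|F(\bs_t)-\bar F(s_{t1})|\leq 12\,\bar t\,M\cdot\left[\kappa^*_{n-1}(3M)+n^{-1/2}\right]. \]
\end{lemma}
\noindent{\bf Proof: }The sequence $\bz_1,...,\bz_t$ is a Markov chain. Given $\bz_{\tau-1}$, the coordinates of $\bz_\tau$ are independent; for $\tau=1$ there is no conditioning. Let $G$ be 1-Lipschitz for $D$. Start the chain in period $\tau\leq t$ at $\bz$. Let $K_\tau(\bz)$ be the resulting law of $s_{t1}$, and $g_\tau(s,\bz)$ the resulting expectation of $G(s,\bs_{t,-1})$. By the preceding discussion,
\begin{equation}\label{lips}
W(K_\tau(\bz),K_\tau(\bz'))\leq M D(\bz,\bz'),\hspace*{.25in}|g_\tau(s,\bz)-g_\tau(s',\bz')|\leq 2d(s,s')+M\bar d(\bz,\bz').
\end{equation}
Put $H_\tau=\E\int g_\tau(s,\bz_\tau)\,K_\tau(\bz_\tau)(ds)$, so that $H_t=\E G(\bs_t)$. Also put $H_0=\E G(s_{t1},\tilde\bs_{t,-1})$, where $\tilde\bs_t$ is an independent copy of $\bs_t$.

Let $\bz'_\tau$ be a conditionally independent copy of $\bz_\tau$ given $\bz_{\tau-1}$. By the Markov property,
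\[ H_{\tau-1}=\E\int g_\tau(s,\bz'_\tau)\,K_\tau(\bz_\tau)(ds). \]
Since $Z$ has diameter at most 3, replacing $z'_{\tau 1}$ by $z_{\tau 1}$ changes this by at most $3M/n$. For $b=(b_2,...,b_n)\in{\cal C}_{n-1}$, let $\bz^b$ have first coordinate $z_{\tau 1}$, and $m$-th coordinate $z_{\tau m}$ if $b_m=1$ and $z'_{\tau m}$ if $b_m=-1$. Because the coordinates are conditionally independent, the law of $(\bz^b,\bz^{-b})$ does not depend on $b$. Hence
\[ H_\tau-H_{\tau-1}\leq\frac{3M}{n}+\E\;2^{-(n-1)}\sum_b\int[g_\tau(s,\bz^b)-g_\tau(s,\bz^{-b})]\,K_\tau(\bz^b)(ds). \]
For fixed $\bz_\tau$ and $\bz'_\tau$, we have $D(\bz^b,\bz^{b'})=\bar d(\bz^b,\bz^{b'})\leq 3d_H(b,b')$. So $b\mapsto K_\tau(\bz^b)$ is $(*,3M)$-admissible; in the shock class, the points $Y(b)$ come from running the chain with common shocks. Also, $(s,b)\mapsto g_\tau(s,\bz^b)$ is $3M$-Lipschitz. Summing over $\tau$ gives
\begin{equation}\label{hybrid}
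\E G(\bs_t)\leq\E G(s_{t1},\tilde\bs_{t,-1})+3tM\cdot\left[\kappa^*_{n-1}(3M)+1/n\right].
\end{equation}

Next take $G=F$ and fix $s$. The variables $g_\tau(s,\bz_\tau)$ form a martingale with mean $\bar F(s)$ that ends at $F(s,\bs_{t,-1})$. By~(\ref{lips}), changing one coordinate of $\bz_\tau$ changes $g_\tau$ by at most $3M/n$. The Efron--Stein inequality then bounds the conditional variance of each increment by $9M^2/n$. Therefore
\begin{equation}\label{variance}
\E|F(s,\bs_{t,-1})-\bar F(s)|\leq 3M\sqrt{t/n}.
\end{equation}
Finally, $\bar F$ is 2-Lipschitz, so $G(\bs)=|F(\bs)-\bar F(s_1)|/3$ is 1-Lipschitz for $D$. Apply~(\ref{hybrid}) to this $G$, and bound the first term on its right by~(\ref{variance}). \qed

\noindent{\bf Proof of Proposition~\ref{upper}: }Starting from $A_{\bar t+1}=0$, define
\[ B_t=2L+5LA_{t+1},\hspace*{.3in}\beta_t=4B_t/h,\hspace*{.3in}A_t=B_t\,(1+|X|\beta_t). \]
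By backward induction, $\beta_t=O(h^{-2^{\bar t-t}})$ and $A_t=O(h^{1-2^{\bar t+1-t}})$, with constants depending only on $\bar t$, $|X|$, and $L$. Hence $A_1M=O(h^{-a})$.

Let players $2,...,n$ use a regular plan $\pi$. An informed player 1 then faces a Markov decision problem with state $\bs_t$. Its value functions are given by $V_{\bar t+1}=0$ and
\[ Q_t(\bs,x)=\E\left[\psi_t(s_1,x,\varepsilon(\bz_{-1}))+V_{t+1}(\bs^+)\right],\hspace*{.3in}V_t(\bs)=\max_{x\in X}Q_t(\bs,x), \]
where player 1 takes action $x$ and the others follow $\pi_t$. Suppose $V_{t+1}$ is $A_{t+1}$-Lipschitz for $D$. By (F) and~(\ref{steps}), the expectation of the bracket given $\bz$ is $B_t$-Lipschitz in $\bz$. So $Q_t(\cdot,x)$ and $V_t$ are $A_t$-Lipschitz. Moreover, $Q_t$ is $2B_t$-Lipschitz in $s_1$ alone, since changing $s_1$ leaves the others' current actions as they are.

With $\bs_t$ generated by all players using $\pi$, put
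\[ \bar Q_t(s,x)=\E\,Q_t((s,\bs_{t,-1}),x),\hspace*{.4in}\Phi(\pi)_t(s)(x)=\frac{\exp(\bar Q_t(s,x)/h)}{\sum_{x'}\exp(\bar Q_t(s,x')/h)}. \]
The logit map is $(2/h)$-Lipschitz from the supremum norm to the $\ell_1$ norm. So $\Phi(\pi)$ is again regular.

The regular plans form a convex set that is compact under pointwise convergence. It is metrizable, because $S$ is separable and the plans are uniformly Lipschitz. Suppose $\pi^l\to\pi$. Backward induction and dominated convergence give $Q^l_t\to Q_t$ pointwise and boundedly. Under common shocks, the plays of $\pi^l$ and $\pi$ agree until some action differs. That has probability at most $|X|\sum_{t,m}\E\|\pi^l_t(s_{tm})-\pi_t(s_{tm})\|_1$, with expectations taken under $\pi$, and this tends to 0. So the laws of $\bs_t$ converge in total variation, and $\bar Q^l_t\to\bar Q_t$ pointwise. Thus $\Phi$ is continuous, and has a fixed point $\pi$ by the Schauder--Tychonoff theorem.

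By symmetry and telescoping, the regret of this $\pi$ equals
\[ \sum_{t=1}^{\bar t}\E\Big[V_t(\bs_t)-\sum_x\pi_t(s_{t1})(x)\,Q_t(\bs_t,x)\Big]. \]
The logit distribution maximizes expected value plus $h$ times entropy, so $\sum_x\pi_t(s)(x)\bar Q_t(s,x)\geq\max_x\bar Q_t(s,x)-h\ln|X|$. The $t$-th term is therefore at most
\[ h\ln|X|+2\sum_x\E|Q_t(\bs_t,x)-\bar Q_t(s_{t1},x)|. \]
Apply Lemma~\ref{decouple} to $Q_t(\cdot,x)/A_t$. As $A_t\leq A_1$, the regret is at most
\[ \bar t\,h\ln|X|+24\,\bar t^{\,2}\,|X|\,A_1M\cdot\left[\kappa^*_{n-1}(3M)+n^{-1/2}\right]. \]
Since $\kappa^*_{n-1}(\lambda)$ is nondecreasing in $\lambda$, the claim follows. \qed

\begin{lemma}\label{finite}
For every $(*,\lambda)$-admissible $K$ and $\eta>0$, there is a $(*,2\lambda)$-admissible $K'$ with finitely supported values and $\leak(K')\geq\leak(K)-\eta$.
\end{lemma}
\noindent{\bf Proof: }As $S$ is bounded and separable, some measurable $q:S\to S$ with finite range has $\int d(s,q(s))\,K(b)(ds)\leq\frac12\min\{\eta,\lambda/k\}$ for every $b$. Let $K'(b)$ be the image of $K(b)$ under $q$; in the shock class, use the points $q(Y(b))$. The expression in~(\ref{leak}) changes by at most $\eta$. For $b\neq b'$, the distance in the admissibility condition grows by at most $\lambda/k\leq\lambda\,d_H(b,b')$. \qed

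\noindent{\bf Proof of Proposition~\ref{lower}: }Let $\delta>0$ be such that $\kappa^*_k(\lambda)>\delta$ for infinitely many $k$.

First, $S$ is not totally bounded. For fixed $s$ and uniform $b$, the variable $f(s,b)-f(s,-b)$ has mean zero and, by the Efron--Stein inequality, variance at most $1/k$. An $\eta$-net with $J$ points would therefore give $\kappa^*_k(\lambda)\leq 2\eta+J/\sqrt k$. Hence $S$ has an infinite subset whose mutual distances are at least $2\rho$, for some $\rho>0$. Fix an integer $N\geq 32/\delta^2$.

Take $k$ with $\kappa^*_k(\lambda)>\delta$, and let $n=Nk+1$. By Lemma~\ref{finite}, there are a $(*,2\lambda)$-admissible $K$ supported on a finite set $\Sigma$, and an $f$ for which the expression in~(\ref{leak}) exceeds $\delta$. Let $f_0(s,b)=[f(s,b)-f(s,-b)]/2$. This function is 1-Lipschitz, odd in $b$, and bounded by $1/2$, and
\begin{equation}\label{witness}
2^{-k}\sum_b\int f_0(s,b)\,K(b)(ds)>\delta/2.
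\end{equation}

{\em The game.} Each point of $\Sigma$ is at distance less than $\rho$ from at most one point of the separated set. So we can pick from that set distinct points $o,e_1^\pm,...,e_k^\pm$, all at distance at least $\rho$ from $\Sigma$. Let $\sigma_1$ put mass $1/2$ on $o$ and $1/(4k)$ on each $e_j^\pm$. For each chosen point $e$, let $w_e(s)=\max\{0,1-d(s,e)/\rho\}$. Let $v_j(\mu)$ be the truncation to $[-1,1]$ of
\[ Nk\int(w_{e_j^+}-w_{e_j^-})\,d\mu|_S. \]
At most one $w_e$ is nonzero at any point, so every signed sum of them is $(2/\rho)$-Lipschitz. Hence $k^{-1}\sum_j|v_j(\mu)-v_j(\mu')|\leq(2N/\rho)\,W(\mu,\mu')$. Let $U_1,...,U_k$ be independent and uniform on $[-1,1]$. Put $b_j(\mu)=1$ if $U_j\leq v_j(\mu)$, and $b_j(\mu)=-1$ otherwise. Then
\[ \E\,d_H(b(\mu),b(\mu'))\leq(N/\rho)\,W(\mu,\mu'). \]

A post-action shock has four independent parts: the vector $U$, a uniform sign $\omega$, a uniform $U_0\in[0,1]$, and a family $(Y(b))_b$ of points of $\Sigma$ with laws $K(b)$. In the shock class, this family is the one given by admissibility. Define
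\[ \theta_1(s,x,\mu,i)=\left\{\begin{array}{ll}Y(\omega\, b(\mu)),&\mbox{if }U_0<w_o(s),\\ s,&\mbox{otherwise},\end{array}\right.\hspace*{.3in}\psi_2(s,x,\mu)=x\cdot\hat f(s,v(\mu)), \]
where $\hat f(s,v(\mu))$ is the average of $f_0(s,b(\mu))$ over $U$. It is odd in $v$. Let $\psi_1=0$, and let $\theta_2$ leave states unchanged. The game lies in ${\cal G}^*(2,\{-1,1\},L)$ for $L=1+2/\rho+2\lambda N/\rho$, which does not depend on $k$.

{\em The regret.} Players at the points $e_j^\pm$ stay there, and players at $o$ move into $\Sigma$. So player 1 faces the same vector $v$ in both periods. Its entry $v_j\in\{-1,0,1\}$ is the sign of the number of opponents at $e_j^+$ minus the number at $e_j^-$. The total number $\nu$ of opponents at these two points is binomial with mean $N/2$. Given $\nu$, a tie has probability at most $(\nu+1)^{-1/2}$. Since $\E[1/(\nu+1)]\leq 2/N$, we get $\mathbb{P}(v_j=0)\leq\sqrt{2/N}\leq\delta/4$.

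Condition on player 1 starting at $o$. Let $b$ be the bit vector generated by his shock, and $s=Y(\omega b)$ his period-2 state. By symmetry, $b$ is uniform on ${\cal C}_k$, and hence so is $\omega b$. Negating $(\omega,v,U)$ preserves its law and almost surely leaves $\omega b$ unchanged. So $(s,v)$ and $(s,-v)$ have the same law. This pair is independent of his pre-action shocks, and $\hat f$ is odd in $v$. Every blind strategy therefore earns 0.

An informed player can play the sign of $\hat f(s,v)$. Note that $|\hat f(s,v)-f_0(s,b)|$ is at most the fraction of indices $j$ with $v_j=0$. By~(\ref{witness}), he earns
\[ \E|\hat f(s,v)|\geq\E[\omega\hat f(s,v)]\geq\E f_0(s,\omega b)-\delta/4>\delta/4. \]
He starts at $o$ with probability $1/2$, and can keep his blind strategy otherwise. So $r_n(\Gamma)\geq\delta/8$. \qed

\section{Technical Developments in Section~\ref{spaces}}

\noindent{\bf Proof of Proposition~\ref{example}: }Fix $o\in E$ with $\|o\|=3/4$. Let $w(s)$ be the truncation of $2-4\|s\|$ to $[0,1]$. The map $s\mapsto w(s)s$ is 3-Lipschitz and has norm at most $1/4$. The same is then true of $u(\mu)=\int w(s)s\,\mu|_S(ds)$. Let the post-action shock be a uniform sign $\omega$. Let $\psi_1=0$, let $\theta_2$ leave states unchanged, and define
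\begin{align*}
\theta_1(s,x,\mu,\omega)&=w(s)s+(1-w(s))\,(o+\omega\,u(\mu)),\\
\psi_2(s,x,\mu)&=x\,(1-w(s))\left(\|s-o+u(\mu)\|-\|s-o-u(\mu)\|\right).
\end{align*}
By convexity, $\theta_1$ takes values in $S$. It is 7-Lipschitz in $s$ and 3-Lipschitz in $\mu$. The payoff $\psi_2$ is bounded by $1/2$, and is 4-Lipschitz in $s$, 1-Lipschitz in $x$, and 6-Lipschitz in $\mu$. So (F) and (S) hold with $L=7$.

Let an initial state be $o$ with probability $1/2$, and otherwise a copy of $\zeta_1/4$. Players of the second kind have $w=1$ and do not move. Players of the first kind have $w=0$ in both periods. So player 1 faces the same $u$ in both periods. It is distributed as $\sum_{j=1}^{n-1}\chi_j\zeta_j/(4(n-1))$, where the $\chi_j$ are independent and uniform on $\{0,1\}$.

If player 1 does not start at $o$, he earns 0. If he does, his next state is $o+\omega u$, and action $x$ pays $2x\omega\|u\|$. The pairs $(\omega,u)$ and $(-\omega,-u)$ have the same law and give the same state. So every blind strategy earns 0 on average. An informed player computes $u$ from the others' states, recovers $\omega$ whenever $u\neq 0$, and earns $2\|u\|$. Hence $r_n(\Gamma)=\E\|u\|$. Jensen's inequality applied to the $\chi_j$ gives the stated bound. \qed

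\noindent{\bf Proof of Proposition~\ref{local}: }A leak is at most 1, so we may assume that $k$ is large in terms of $r_0$. Let $(Y(b))_b$ be as in the definition of $(\sh,\lambda)$-admissibility, and let $b$ be uniform and independent of this family. Let $f$ be 1-Lipschitz.

{\em Choice of a scale.} Put $\Delta_j=d(Y(b),Y(b^{(j)}))$, so that $\sum_j\E\Delta_j\leq\lambda$. For $r>0$, define
\[ e(r)=r^{1-p}\sum_{j=1}^k\E\min\{\Delta_j,r\}^p. \]
Since $p>1$, summing two geometric series gives $\sum_{r\in 2^{\mathbb{Z}}}r^{1-p}\min\{\Delta,r\}^p\leq C\Delta$ for every $\Delta\geq 0$. So the sum of $e(r)$ over dyadic $r$ is at most $C\lambda$. We can therefore fix $r\in[k^{-1/2},r_0]$ with
\begin{equation}\label{scale}
e(r)\leq C\lambda/\ln k.
\end{equation}
Let $T=(\ln k)^{1/3}$ and $q=\lceil T/r\rceil$. For large $k$, we have $q\leq k$ and $T\leq qr\leq 2T$. Split the coordinates into blocks $J_1,...,J_q$, each of size at most $2k/q$. Write $b^J$ for $b$ with the coordinates in $J$ flipped.

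{\em Reduction to blocks.} Define
\[ f_l(s,b)=f(s,b^{J_1\cup\cdots\cup J_{l-1}})-f(s,b^{J_1\cup\cdots\cup J_l}). \]
These functions add up to $f(s,b)-f(s,-b)$. Each is bounded by $2/q$, is 2-Lipschitz in $s$, and satisfies $f_l(s,b^{J_l})=-f_l(s,b)$. As $b^{J_l}$ is also uniform,
\begin{equation}\label{block}
\E f_l(Y(b),b)=\tfrac12\,\E\left[f_l(Y(b),b)-f_l(Y(b^{J_l}),b)\right]\leq\E\min\left\{d(Y(b),Y(b^{J_l})),\,2/q\right\}.
\end{equation}

{\em One block.} Fix $J=J_l$. Obtain $b^\circ$ from $b$ by resampling the coordinates in $J$ independently, and let $o=Y(b^\circ)$. Let ${\cal E}$ be the event that both $Y(b)$ and $Y(b^J)$ lie in $B(o,r)$. Both $b$ and $b^J$ are within $2/q$ of $b^\circ$. By Markov's inequality, ${\cal E}$ fails with probability at most $4\lambda/(qr)\leq 4\lambda/T$.

Given the family $Y$ and $b^\circ$, the coordinates of $b$ outside $J$ are fixed and those in $J$ are uniform. Take the map $\phi$ associated with $o$ and $r$, and apply Enflo's inequality to $\phi\circ Y$ on this subcube. Use that $\phi$ is isometric on $B(o,r)$ on the left side, and~(\ref{fold}) on the right. Taking expectations then gives
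\[ \E\left[d(Y(b),Y(b^J))^p\cdot{\bf 1}_{\cal E}\right]\leq(2A)^p\sum_{j\in J}\E\min\{\Delta_j,r\}^p. \]
So the right side of~(\ref{block}) is at most
\[ \frac{8\lambda}{qT}+2A\Big(\sum_{j\in J_l}\E\min\{\Delta_j,r\}^p\Big)^{1/p}. \]
Summing over $l$ and using H\"older's inequality, we obtain
\[ \E[f(Y(b),b)-f(Y(b),-b)]\leq\frac{8\lambda}{T}+2A\left((qr)^{p-1}e(r)\right)^{1/p}. \]
By~(\ref{scale}), the last term is at most $C\lambda^{1/p}\,T^{1-4/p}$. This is at most $C\lambda/T$, because $p\leq 2$ and $\lambda\geq 1$. \qed

\noindent{\bf Proof of Proposition~\ref{markov}: }By Lemma~\ref{finite}, it suffices to treat a $(\kr,\lambda)$-admissible $K$ with finitely supported values. For each edge $\{b,b^{(j)}\}$ of the cube, fix an optimal coupling of $K(b)$ and $K(b^{(j)})$. Let $r>0$.

Define a chain $(s_u,b_u)$ as follows. Let $b_0$ be uniform, and draw $s_0$ from $K(b_0)$. At state $(s,b)$, pick a coordinate $j$ uniformly and toss a fair coin. On tails, stay. On heads, draw $s'$ from the coupling conditionally on $s$, and propose $(s',b^{(j)})$. Accept the proposal if $d(s,s')\leq r$, and stay otherwise. Under the initial law, the current and proposed states have a symmetric joint law. The acceptance rule is symmetric too. So the chain is stationary and reversible.

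A proposal moves $s$ by at most $\lambda/k$ on average. So a step ends in rejection with probability at most $\lambda/(kr)$, and $\E\,d(s_0,s_1)^p\leq r^{p-1}\lambda/k$. Take $u=\lceil k\ln k\rceil$. Markov type gives
\[ \E\,d(s_0,s_u)\leq A\,(u\,r^{p-1}\lambda/k)^{1/p}. \]

Let $\tilde b$ be obtained from $b_0$ by executing all flips proposed in the first $u$ steps, accepted or not, and then resampling the coordinates that were never picked. It is uniform and independent of $s_0$. It differs from $b_u$ only in coordinates that had a rejection or were never picked. Hence
\[ \E\,d_H(b_u,\tilde b)\leq\frac{u\lambda}{k^2r}+\frac1k. \]

For a 1-Lipschitz $f$, the function $f(s,b)-f(s,-b)$ is 2-Lipschitz. Its expectation at $(s_0,\tilde b)$ is zero, and its expectation at $(s_u,b_u)$ is the expression in~(\ref{leak}). Therefore
\[ \leak(K)\leq 2A\left(\frac{u\,r^{p-1}\lambda}{k}\right)^{1/p}+\frac{2u\lambda}{k^2r}+\frac2k. \]
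The choice $r=k^{-p/(2p-1)}$ gives the claim. \qed

\noindent{\bf Proof of Theorem~\ref{banach}: }Adding periods with zero payoff and duplicating actions does not change regrets. So Proposition~\ref{example} applies to the given $\bar t$, $X$, and $L$.

(i) Choose integers $N_1<N_2<\cdots$. For each $l$, take vectors $u_{l1},...,u_{lN_l}$ as in fact (b). To sample $\zeta$, pick group $l$ with probability $2^{-l}$, pick one of its vectors uniformly, and multiply it by an independent uniform sign.

Let $n-1\leq N_l$. By Jensen's inequality applied to the signs, discarding the samples outside group $l$ does not increase $\E\|\zeta_1+\cdots+\zeta_{n-1}\|$. The expected number of vectors of group $l$ that are picked exactly once is
\[ (n-1)\,2^{-l}\,(1-2^{-l}/N_l)^{n-2}\geq(n-1)\,2^{-l-1}. \]
By fact (b) and Proposition~\ref{example}, one game satisfies $r_n(\Gamma)\geq 2^{-l-5}$ whenever $n-1\leq N_l$. Taking $N_1\geq n-1$ gives $R^{\sh}_n\geq 1/64$. Given $a_n\to 0$, choose the $N_l$ so that $a_n\leq 2^{-l-6}$ whenever $n-1>N_l$. Then $r_n(\Gamma)\geq 2^{-l-6}\geq a_n$ for $N_l<n-1\leq N_{l+1}$.

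For the upper bounds, suppose $\kappa^*_{n-1}(\lambda)\leq C\lambda\delta_n$ for all $\lambda$, where $n^{-1/2}\leq\delta_n\leq 1$. Proposition~\ref{upper} with $h=\delta_n^{1/(2a+1)}$ then gives $R^*_n\leq C\delta_n^{1/(2a+1)}$. Regrets never exceed $6L\bar t$, so only large $n$ matter. Put $c=1/(3(2a+1))$.

(ii) The radial retraction of $E$ onto its ball of center $o$ and radius $r$ is 2-Lipschitz, fixes that ball, and has an image of diameter at most $2r$. By fact (a), $S$ thus has local type $p$ for some $p>1$. Proposition~\ref{local} allows $\delta_n=(\ln n)^{-1/3}$.

(iii) Since $(p-1)/(2p-1)>(1-1/p)/2$, Proposition~\ref{markov} allows $\delta_n=n^{-(1-1/p)/2}$. Fact (c) supplies Markov type for $\ell_p$ and for superreflexive spaces. For the lower bound in $\ell_p$, let $\zeta$ be uniform on the first $N$ unit vectors and their negatives. As $N\to\infty$, the expectation in Proposition~\ref{example} tends to $(n-1)^{-(1-1/p)}$.

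The proof of (ii) holds for all $\bar t$, $X$, and $L$. Together with (i), it gives the stated equivalence. \qed

\section{Technical Developments in Section~\ref{kernels}}

\noindent{\bf Proof of Theorem~\ref{separation}: }For each $k\geq 2$, take a finite connected covering graph $G_k$ of the cube graph on ${\cal C}_k$ that has no cycle with fewer than $10k$ edges. To see that one exists, note that the fundamental group of the cube graph is free, and hence residually finite. The cyclically non-backtracking closed walks with fewer than $10k$ edges represent finitely many nontrivial conjugacy classes. Some normal subgroup of finite index avoids them all, and we take the corresponding cover.

Regard each edge of $G_k$ as a segment of length $1/k$. Let $S$ be the disjoint union of the $G_k$, with the path distance truncated at 1, and with distance 1 between different $G_k$. This space is complete and separable, and has diameter 1.

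{\em The kernel class.} Let $\Sigma_b$ be the set of vertices of $G_k$ above $b\in{\cal C}_k$, and let $K(b)$ be uniform on $\Sigma_b$. The edges above $\{b,b^{(j)}\}$ match $\Sigma_b$ perfectly with $\Sigma_{b^{(j)}}$. So $K$ is $(\kr,1)$-admissible, and $f(s,b)=-d(s,\Sigma_b)$ is 1-Lipschitz. A path from $\Sigma_b$ to $\Sigma_{-b}$ projects to a path from $b$ to $-b$, and so has length at least 1. Thus $f(s,b)-f(s,-b)=1$ on $\Sigma_b$, and $\kappa^{\kr}_k(1)=1$ for all $k\geq 2$. By Theorem~\ref{criterion}, blind play is not uniform for the kernel class.

{\em The shock class.} We check that $S$ has local type 2 with $r_0=1/4$ and $A=1$. Let $o\in S$ and $r\leq 1/4$. Cycles have length at least 10, so $B(o,2r)$ with the metric of $S$ is a metric tree. In a tree, as in any CAT(0) space, the squared diagonals of a quadrilateral sum to at most the squared sides \cite{LP06}. By Enflo's induction on the dimension of the cube \cite{E69}, this implies Enflo type 2 with constant 1.

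Put $\phi(s)=o$ when $d(o,s)\geq 2r$. Otherwise, let $\phi(s)$ be the point on the segment from $o$ to $s$ whose distance from $o$ is $\min\{d(o,s),\,2r-d(o,s)\}$. This map fixes $B(o,r)$, takes values in $B(o,r)$, and does not lengthen any path. So $d(\phi(s),\phi(s'))\leq\min\{d(s,s'),2r\}$, which implies~(\ref{fold}). By Proposition~\ref{local} and Theorem~\ref{criterion}, blind play is uniform for the shock class. \qed

\end{document}
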